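\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Market Selection and Utility Weighted Discount Rates:\\ Wrong Beliefs Can Win without Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study a complete market exchange economy with a lognormal dividend. Its investors have power utilities, nonincreasing discount rates and different beliefs. They cannot commit, and they follow regular, wealth independent, subgame perfect strategies. With identical preferences and exponential discounting, an investor with correct beliefs drives out the others. We show that for every other discount function in our class there are economies in which she is the one driven out. More precisely, take any number of investors with identical preferences and small belief errors, under an explicit bound on present bias. Then an equilibrium exists. If discounting is not exponential and the errors differ at first order, all wealth goes, in every equilibrium, to the most pessimistic investor when relative risk aversion exceeds one, and to the most optimistic when it is below one. For two investors who may also differ in preferences, under nondegeneracy, transversality and slope conditions, we prove existence and determine the long run outcome of every equilibrium from the signs of two explicit numbers, provided these are nonzero. Both results rest on the utility weighted discount rate of Mbodji and Pirvu.

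\section{Introduction}

This paper asks who owns the economy in the long run when Merton investors with non constant discount rates trade with one another and cannot commit. The market selection hypothesis, usually attributed to Friedman \cite{Fr}, says that investors with wrong beliefs lose their wealth to those with correct ones. It is a principal argument for assuming rational expectations in asset pricing. We show that, for time separable power utility, it depends on discounting being exponential.

Two lines of work meet here. The first is on time inconsistent portfolio choice. Subgame perfect strategies for the Merton problem are introduced in \cite{EP}, and are characterized by an extended HJB equation in \cite{EMP} and \cite{BKM}. Mbodji and Pirvu \cite{MP} treat stochastic market coefficients and power utility. They show that the subgame perfect investor acts as an optimizer whose discount rate is an average of her psychological rates, weighted by expected future utility. The paper \cite{Mb} carries this idea to general utilities, and \cite{LMW} solves uniformly elliptic equilibrium HJB equations globally. In \cite{MP}, \cite{Mb} prices are given. Averages of the same kind occur earlier in the representative agent economies of \cite{Ba} and \cite{LM1}; see also \cite{Kh}. Competitive equilibria with changing preferences are shown to exist in discrete time in \cite{LM2}.

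The second line is on market selection. For time separable preferences and complete markets the hypothesis is proved in \cite{Sa} and \cite{BE}, and its scope is examined in \cite{KRWW2}. With power utilities and a lognormal dividend, Yan \cite{Ya} shows that the investor with the lowest survival index takes everything; see also \cite{CJMN}. Wrong beliefs can prevail if there is no intermediate consumption \cite{KRWW1}, or if utility is recursive \cite{Bo}, \cite{Di}. The closest work to ours is Borovi\v{c}ka \cite{Bo}, on two Epstein--Zin investors. We take from it the plan of reading survival off the drift of the Pareto weight at the two boundaries, and the resulting list of four outcomes. We know of no earlier selection theorem for subgame perfect investors with different beliefs.

The goal of this paper is to provide one. The mechanism is as follows. Two investors with the same discount function but different beliefs weight the future differently, so their utility weighted discount rates differ. A belief error $b$ changes this rate by an amount of order $b$, whereas the classical penalty for being wrong is $b^2/2$. For small errors the first effect wins.

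The difficulty is that each discount rate depends on the whole future of the allocation, which in turn depends on the rates. No planner's Bellman equation is available, and we do not know that the equilibrium is unique. Our method is a comparison inequality which turns bounds on the growth of expected utility into bounds on the discount rate. Iterating it controls all equilibria at once, Markovian or not.

\textbf{Contributions}: Throughout, discount rates are nonincreasing, utilities are of power type, and strategies are regular and wealth independent. Theorem \ref{thmN} treats $N$ investors with common preferences and small belief errors, under the bound \eqref{B} on present bias. It gives existence, and the selection rates to first order. Theorem \ref{thm2} treats two investors whose differences need not be small, under Assumption \ref{A}. It gives existence and, apart from two borderline equalities, the long run outcome. Corollary \ref{cor1} shows that the selection hypothesis characterizes exponential discounting. Corollary \ref{cor2} shows, for small dividend volatility, that all four outcomes occur with common preferences, and identifies the wrong belief which the market selects when risk aversion exceeds one.

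\textbf{Organization of the paper}: Section 2 sets up the economy and Section 3 defines equilibrium. Section 4 develops the utility weighted discount rate. The main results are in Section 5 and their consequences in Section 6. Section 7 concludes, and the proofs are in the Appendix.

\section{The Model}

\subsection{The Financial Market}
Let $W$ be a one dimensional Brownian motion under the true probability $\Pp$, and let $\{\mathcal F_t\}_{t\ge0}$ be its completed filtration. The aggregate dividend is
\[
\mathcal D(t)=\exp(gt+\sigma W(t)),\qquad g\in\R,\ \sigma>0 .
\]
A \emph{market} is a pair $(r,\theta)$ of bounded progressively measurable processes. It consists of a savings account with rate $r$ and a risky asset with drift $r+\theta$ and unit volatility. The state price density is
\[
\xi(t)=\exp\Big(-\int_0^t\big(r+\tfrac12\theta^2\big)du-\int_0^t\theta\,dW\Big).
\]
An investor who holds the proportion $\pi$ in the risky asset and consumes at the rate $C=cX$ has wealth
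\begin{equation}\label{wealth}
dX=X\big[(r+\pi\theta-c)\,dt+\pi\,dW\big].
\end{equation}

\subsection{Time Preferences, Risk Preferences and Beliefs}
There are $N\ge2$ price taking investors. We drop the index $i$ when a single investor is considered, or when a quantity is common to all.

Investor $i$ discounts a delay $s$ by $h_i(s)=\exp(-\int_0^s\rho_i)$. The rate $\rho_i$ is continuous and \emph{nonincreasing} on $[0,\infty)$, with a finite limit $\delta_i$. This covers exponential, hyperbolic and generalized hyperbolic discounting, and finite mixtures of exponentials.

Her utility is $x^{\g_i}/\g_i$, with $\g_i<1$ and $\g_i\ne0$. We write
\[
R_i=1-\g_i,\qquad p_i=1/R_i,\qquad \kappa_i=1-p_i=-p_i\g_i .
\]
Thus $\kappa_i>0$ exactly when the relative risk aversion $R_i$ exceeds one.

She believes that $W$ has the constant drift $b_i$. She is right if $b_i=0$, pessimistic if $b_i<0$, and optimistic if $b_i>0$. Put $M_i(t)=\exp(b_iW(t)-b_i^2t/2)$. Her expectation at time $t$ of an $\mathcal F_s$ measurable $Y$ is $\E^i_t[Y]=\E_t[M_i(s)Y]/M_i(t)$. All changes of measure in this paper are used on finite horizons only.

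\subsection{The Expected Utility}
A \emph{strategy} is a pair $(\pi,c)$ of progressively measurable processes with $c>0$. It may depend on the whole history of the economy but, like the strategies found in \cite{MP}, not on the investor's own wealth. Her criterion at time $t$, given $X(t)=x$, therefore has the form
\[
\int_t^\infty h(s-t)\,\E^i_t\Big[\frac{(c(s)X(s))^\g}{\g}\Big]ds=\phi(t)\frac{x^\g}{\g}.
\]
The strategy is \emph{regular} if $\pi$, $c$, $1/c$, $\phi$ and $1/\phi$ are bounded.

\section{Subgame Perfect Strategies and Equilibrium}

Let $J(t)=\phi(t)/\g$ be the criterion at unit wealth. For constants $\pi'\in\R$ and $c'>0$, let $J_\tau(t)$ be the criterion at unit wealth of an investor who uses $(\pi',c')$ on $[t,t+\tau]$ and $(\pi,c)$ afterwards. The following is the definition of \cite{EP}, \cite{MP}, in a form suited to non Markovian coefficients.

\begin{definition}
A regular strategy is \emph{subgame perfect} if, for almost every $t$ and all $(\pi',c')$, the negative part of $(J(t)-J_\tau(t))/\tau$ tends to zero in probability as $\tau\downarrow0$.
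\end{definition}

\begin{definition}
Let $x_1,\dots,x_N>0$ have sum one. An \emph{equilibrium} with initial distribution $(x_i)$ consists of a market, positive initial wealths proportional to $(x_i)$, and a regular subgame perfect strategy for each investor, such that $\sum_iC_i=\mathcal D$.
\end{definition}

Statements about progressive processes hold $dt\otimes d\Pp$ almost everywhere. For a regular strategy, $\xi X+\int\xi C\,dt$ is a martingale and $\E[\xi(T)X(T)]\le X(0)e^{-T\inf c}$. Hence in equilibrium
\[
\sum_iX_i(t)=\xi(t)^{-1}\,\E_t\int_t^\infty\xi\mathcal D\,ds.
\]
Aggregate wealth is thus the value of the dividend, and the asset markets clear as well.

Let $z_i=C_i/\mathcal D$ be the consumption shares. Investor $i$ \emph{vanishes} if $z_i(t)\to0$, and \emph{dominates} if $z_i(t)\to1$. Since $c_i$ and $1/c_i$ are bounded, wealth shares give the same notions. Almost sure statements refer to $\Pp$.

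\section{The Utility Weighted Discount Rate}

\subsection{A Single Investor}
For a positive function $f$ with $\int_0^\infty hf<\infty$, put
\[
\Phi[f]=\frac{\int_0^\infty\rho(s)h(s)f(s)\,ds}{\int_0^\infty h(s)f(s)\,ds}\in[\delta,\rho(0)].
\]
Given a consumption process $C$, let
\[
f_t(s)=\E^i_t\big[(C(t+s)/C(t))^\g\big],\qquad v(t)=\int_0^\infty hf_t\,ds,\qquad Q(t)=\Phi[f_t].
\]
The process $Q$ is the \emph{utility weighted discount rate} of \cite{MP}. The next result is the infinite horizon, non Markovian form of their characterization.

\begin{proposition}\label{euler}
(a) The consumption of a regular subgame perfect strategy has a continuous version, which satisfies
\begin{equation}\label{E}
M(t)\,e^{-\int_0^tQ\,du}\,C(t)^{-R}=C(0)^{-R}\,\xi(t).
\end{equation}
(b) Conversely, let $C>0$ satisfy \eqref{E} with its own rate $Q$. Suppose that $v$, $1/v$ and the volatility of $v$ are bounded. Then $X=vC$ is the wealth of a regular subgame perfect strategy with consumption $C$.
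\end{proposition}

Let $\hat h(k)=\int_0^\infty h(s)e^{-ks}ds$. If the expected utility flow decays at a constant rate $k$, the utility weighted rate equals
\[
\Q(k)=\Phi[e^{-k\,\cdot}]=\frac1{\hat h(k)}-k .
\]
When $\hat h(k)=\infty$ we set $\Q(k)=\delta$ instead. For $k>-\delta$ define the \emph{present bias factor}
\[
\beta(k)=(k+\delta)\hat h(k)\in(0,1].
\]
It is an average of $h(s)e^{\delta s}$. It equals one for exponential discounting, and it always tends to one as $k\to\infty$.

\begin{lemma}\label{ratio}
(a) Let $f(s)=\widetilde\E_t\exp(-\int_t^{t+s}k(u)\,du)$, where $\widetilde\E_t$ is a conditional expectation and the process $k$ takes values in $[k_-,k_+]$. If $\int_0^\infty hf<\infty$, then $\Q(k_-)\le\Phi[f]\le\Q(k_+)$.

(b) The function $\Q$ is nondecreasing on $\R$ and smooth on $(-\delta,\infty)$. On that interval $\Q'>0$, unless $h$ is exponential. For $k>-\delta$ and all $k'\in\R$,
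\begin{equation}\label{lip}
|\Q(k')-\Q(k)|\le\ell(k)\,|k'-k|,\qquad\text{where}\quad \ell(k)=\frac{\Q(k)-\delta}{k+\delta}=\frac1{\beta(k)}-1 .
\end{equation}
\end{lemma}

\subsection{The Rates in Equilibrium}
Put $n_i=R_ig+b_i^2/2$ and $\theta_i=R_i\sigma-b_i$. Equation \eqref{E} is equivalent to
\begin{equation}\label{shares}
R_i\,d\log z_i=\big(r+\tfrac12\theta^2-Q_i-n_i\big)dt+(\theta-\theta_i)\,dW .
\end{equation}
Let $\omega_i=p_iz_i/\sum_lp_lz_l$. It\^o's formula applied to $\sum_iz_i=1$ gives
\begin{equation}\label{prices}
\theta=\sum_l\omega_l\theta_l,\qquad r+\tfrac12\theta^2=\sum_l\omega_l\Big(Q_l+n_l-\tfrac12p_l(\theta-\theta_l)^2\Big).
\end{equation}
In particular, $\theta_i$ is the price of risk when investor $i$ is alone. For $\omega$ in the closed simplex, $q\in\R^N$ and $\theta=\sum_l\omega_l\theta_l$, define
\begin{align}
\eta_i&=p_ib_i-\kappa_i\theta,\qquad \bar k_i(\theta)=-\g_ig+\tfrac12b_i^2-\tfrac12(p_ib_i-\kappa_i\theta)^2,\nonumber\\
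k_i(\omega,q)&=\bar k_i(\theta)+\kappa_i\sum_l\omega_l\Big(q_l+n_l-q_i-n_i-\tfrac12p_l(\theta-\theta_l)^2\Big).\label{ki}
\end{align}
By \eqref{shares} and \eqref{prices}, the process $M_iC_i^{\g_i}$ has relative drift $-k_i(\omega,Q)$ and relative volatility $\eta_i$. Let $\widetilde\E^i$ denote expectation under the measure that gives $W$ the drift $\eta_i$. Then
\begin{equation}\label{tilt}
f_{i,t}(s)=\widetilde\E^i_t\exp\Big(-\int_t^{t+s}k_i(\omega(u),Q(u))\,du\Big).
\end{equation}

We now define intervals that depend only on the primitives. Start from $I_i^0=[\delta_i,\rho_i(0)]$. Given $I^j=I_1^j\times\dots\times I_N^j$, let $K_i^j$ be the smallest closed interval containing $\bar k_i(\theta_1),\dots,\bar k_i(\theta_N)$ and all values $k_i(\omega,q)$ with $q\in I^j$. Then set
\[
I_i^{j+1}=\big[\Q_i(\min K_i^j),\ \Q_i(\max K_i^j)\big].
\]
Since $I^1\subset I^0$ and the construction is monotone, both sequences of intervals are nested. Lemma \ref{ratio}(a), formula \eqref{tilt} and induction on $j$ give the following.

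\begin{proposition}\label{band}
In every equilibrium, $Q_i\in I_i^j$ and $k_i(\omega,Q)\in K_i^j$ for all $i$ and $j$.
\end{proposition}

\section{Main Results}

\subsection{Common Preferences}
Let all investors have the same $\g$ and $h$. The expected utility of the dividend decays at the rate
\[
k=-\g g-\tfrac12\g^2\sigma^2 .
\]
We assume that
\begin{equation}\label{B}
k+\delta>0\qquad\text{and}\qquad \beta(k)>\frac{2|\kappa|}{1+2|\kappa|}.
\end{equation}
The first inequality is the usual transversality condition. The second says that $2|\kappa|\ell(k)<1$. For $R\ge1/2$ it holds whenever $\beta(k)>2/3$. For any given $h$ and $\g$, both hold once $k$ is large.

For example, the numerical section of \cite{MP} uses $\g=-5$ and $\rho(s)=0.02+0.02/(1+s)$. There $\ell(k)\le0.02/(k+0.02)$, so \eqref{B} holds for $k\ge0.014$. The values $g=0.02$ and $\sigma=0.03$ give $k\approx0.089$.

\begin{theorem}\label{thmN}
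Assume common preferences and \eqref{B}. Put
\[
L=\Q'(k),\qquad \chi=\frac{\kappa\sigma L}{1+\kappa L}.
\]
There are $\eps_0,A>0$, depending only on $N,\g,h,g,\sigma$, such that the following holds whenever $0<\eps\le\eps_0$ and $|b_i|\le\eps$ for all $i$.
\begin{enumerate}
\item An equilibrium exists for every initial distribution.
\item In every equilibrium, and for all $i,l$, one has $|Q_i-Q_l-\chi(b_i-b_l)|\le A\eps^2$. Moreover, almost surely,
\[
\limsup_{t\to\infty}\Big|\frac1t\log\frac{X_i(t)}{X_l(t)}+p\chi(b_i-b_l)\Big|\le A\eps^2 .
\]
\end{enumerate}
In particular, suppose that $h$ is not exponential and that $b_i=\eps a_i$ for fixed distinct $a_i\in[-1,1]$. For all small $\eps$ and in every equilibrium, the most pessimistic investor almost surely dominates if $R>1$, and the most optimistic one does if $R<1$.
\end{theorem}

Accuracy plays no part in this ranking. The winner may be the least accurate investor, and an investor with correct beliefs may be among the losers.

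\subsection{Two Heterogeneous Investors}
Now let $N=2$. The investors may differ in risk aversion, discount function and beliefs.

\begin{assumption}\label{A}
We have $\theta_1\ne\theta_2$, and there is $j\ge0$ such that
\[
k+\delta_i>0\quad\text{and}\quad|\kappa_i|\,\Q_i'(k)<1\qquad\text{for all }k\in K_i^j,\ i=1,2 .
\]
\end{assumption}

For exponential discounting only the transversality inequality remains. The slope inequality makes the rate of a negligible investor determinate; on an infinite horizon even one investor can have several stationary subgame perfect strategies \cite{EP}. By \eqref{lip}, both inequalities hold if $k+\delta_i>|\kappa_i|(\rho_i(0)-\delta_i)$ on $K_i^0$.

Define the \emph{survival index} of investor $i$ at the price of risk $\theta$ by
\[
\mathcal S_i(\theta)=\Q_i\big(\bar k_i(\theta)\big)+R_ig+\tfrac12b_i^2,
\]
and put
\[
\Lambda_1=\mathcal S_2(\theta_2)-\mathcal S_1(\theta_2),\qquad \Lambda_2=\mathcal S_1(\theta_1)-\mathcal S_2(\theta_1).
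\]
Thus $\Lambda_i>0$ when investor $i$ has the lower index at the price of risk set by her rival.

\begin{theorem}\label{thm2}
Under Assumption \ref{A}, for every initial distribution there is an equilibrium in which $r$, $\theta$ and the strategies are functions of $z_1$. In every equilibrium, of this form or not, the following holds.
\begin{enumerate}
\item If $\Lambda_1>0>\Lambda_2$, investor 1 dominates almost surely.
\item If $\Lambda_2>0>\Lambda_1$, investor 2 dominates almost surely.
\item If $\Lambda_1,\Lambda_2>0$, the investors coexist. Almost surely $\limsup_{t\to\infty}z_i(t)=1$ for both, and the laws of $z_1(t)$, $t\ge0$, are tight in $(0,1)$.
\item If $\Lambda_1,\Lambda_2<0$, almost surely one investor dominates, and each does so with positive probability.
\end{enumerate}
In cases 1, 2 and 4 the share of the vanishing investor decays exponentially.
\end{theorem}

With exponential discounting, $\mathcal S_i$ does not depend on $\theta$ and is the index of \cite{Ya}. Then $\Lambda_1=-\Lambda_2$, so cases 3 and 4 cannot occur.

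\section{Further Interpretation: the Selection Hypothesis}

In this section $N=2$ and preferences are common. Suppose first that the investors could commit at time zero. Their first order conditions would be \eqref{E} with $h(t)$ in place of $e^{-\int_0^tQ}$. For $b_1=0\ne b_2$ this gives $C_2/C_1=\text{const}\cdot M_2^{\,p}\to0$, whatever $h$ is. The failure described next is therefore due to the lack of commitment.

\begin{corollary}\label{cor1}
Fix $\g$ and $h$ as in Section 2. The following are equivalent.
\begin{enumerate}
\item For all $g,\sigma$ and $b_1=0\ne b_2$ satisfying Assumption \ref{A}, investor 1 almost surely dominates in every equilibrium.
\item The discount function $h$ is exponential.
\end{enumerate}
If $h$ is not exponential, there are such parameters for which investor 1 almost surely vanishes in every equilibrium.
\end{corollary}

Theorem \ref{thmN} concerns errors that are small for a given $\sigma$. When the error is comparable to $\sigma$, the penalty $b^2/2$ competes with the change in the discount rate.

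\begin{corollary}\label{cor2}
Let $h$ be non exponential, and let $k=-\g g$ satisfy \eqref{B}. Put
\[
L=\Q'(k),\qquad \alpha_1=1+\kappa^2L,\qquad \alpha_2=1+\kappa(1+p)L.
\]
Assumption \ref{A} holds for all sufficiently small $\sigma,|b_1|,|b_2|$ with $b_1\neq b_2$.
\begin{enumerate}
\item Let $b_1=0$ and $b_2=-2\kappa L\sigma x$, with $x\ne0$ fixed. As $\sigma\to0$,
\[
\Lambda_1=2(\kappa L\sigma)^2x(\alpha_1x-1)+O(\sigma^4),\qquad \Lambda_2=2(\kappa L\sigma)^2x(1-\alpha_2x)+O(\sigma^4).
\]
Hence cases 1, 2 and 3 of Theorem \ref{thm2} all occur when $R<1$, and cases 1, 2 and 4 all occur when $R>1$.
\item Let $R>1$. There are $\eps>0$ and, for $0<\sigma<\eps$, a belief
\[
b^*=-\frac{\kappa L}{1+\kappa L}\,\sigma+O(\sigma^3)<0
\]
with the following property. In every equilibrium, an investor who holds $b^*$ almost surely dominates a rival who holds any other belief in $(-\eps,\eps)$, including the correct one.
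\end{enumerate}
\end{corollary}

\section{Conclusion}

For one investor, the utility weighted discount rate recasts a subgame perfect strategy as an optimal one. In a market the rate also depends on beliefs, and this can decide who survives. For power utilities and nonincreasing discount rates, exponential discounting is the only case in which correct beliefs always prevail over otherwise identical rivals.

We have not proved that the equilibrium is unique; our long run statements hold for all equilibria in regular wealth independent strategies. Wealth dependent strategies, present bias beyond our conditions, and the borderline cases $\theta_1=\theta_2$ and $\Lambda_i=0$ of Theorem \ref{thm2} are not treated.

\section{Appendix}

\begin{proof}[\bf Proof (Proposition \ref{euler})]
We work under the investor's beliefs, for which $W^i(t)=W(t)-bt$ is a Brownian motion. Put $\vartheta=\theta+b$ and $F=vC^\g$. For $t<t'$, Fubini's theorem gives
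\begin{align*}
\E^i_t\int_t^{t'}QF\,du&=\int_t^\infty\big(h(s-s\wedge t')-h(s-t)\big)\,\E^i_t[C(s)^\g]\,ds\\
&=\E^i_tF(t')-F(t)+\E^i_t\int_t^{t'}C^\g ds .
\end{align*}
Hence
\begin{equation}\label{mart}
F(t)+\int_0^t(C^\g-QF)\,du\quad\text{is a martingale.}
\end{equation}

Consider any regular strategy. By \eqref{mart} and martingale representation, $\phi=F/X^\g$ satisfies $d\phi=\phi(a\,dt+\zeta\,dW^i)$, where
\begin{equation}\label{ham}
a+\g H(\pi,c)=Q,\qquad H(\pi',c')=r+\pi'(\vartheta+\zeta)-\tfrac12R\pi'^2-c'+\frac{c'^\g}{\g\phi}.
\end{equation}
Thus $a=O(1+|\zeta|)$. It\^o's formula for the bounded process $\phi^2$ then gives $\E^i\int_0^T\zeta^2dt<\infty$ for all $T$.

Let $(\pi'',c'')$ stand either for $(\pi,c)$ or for a constant deviation, and let $Y$ be its wealth on $[t,t+\tau]$, with $Y(t)=1$. The corresponding criterion, multiplied by $\g$, is
\[
\E^i_t\Big[\int_t^{t+\tau}h(s-t)(c''Y)^\g ds+Y(t+\tau)^\g\big(\phi(t+\tau)+e_\tau\big)\Big].
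\]
Here $e_\tau=O(\tau)$ accounts for the difference between $h(s-t)$ and $h(s-t-\tau)$, and it is the same for both choices. Since $\E^i_t|Y(t+\tau)^\g-1|=O(\sqrt\tau)$, It\^o's formula turns this expression into
\[
\phi(t)+\E^i_te_\tau+\E^i_t\int_t^{t+\tau}Y^\g\phi\,\big(a+\g H(\pi'',c'')\big)ds+O(\tau^{3/2}).
\]
Almost every $t$ is a Lebesgue point of the $L^2$ valued function $(r,\theta,a,\zeta,Q)$. So, for almost every $t$ and all $(\pi',c')$,
\[
\frac{J(t)-J_\tau(t)}\tau\longrightarrow\phi(t)\big(H(\pi,c)-H(\pi',c')\big)(t)\quad\text{in }L^1 .
\]
The strategy is therefore subgame perfect if and only if it maximizes $H$, that is,
\begin{equation}\label{foc}
R\pi=\vartheta+\zeta,\qquad c^{-R}=\phi .
\end{equation}

(a) By \eqref{foc}, $C^{-R}=\phi X^{-R}$, which is continuous. By \eqref{ham}, $a=Q-\g r-\frac12\g R\pi^2-Rc$. Substitution gives
\[
d\log C^{-R}=\big(Q-r-\tfrac12\vartheta^2\big)dt-\vartheta\,dW^i,
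\]
which is \eqref{E}.

(b) By \eqref{E}, $\xi X$ and $\xi C$ are the same constant multiple of $Me^{-\int Q}F$ and $Me^{-\int Q}C^\g$. By \eqref{mart}, $\xi X+\int\xi C\,dt$ is a local martingale under $\Pp$. Hence $X$ solves \eqref{wealth}, with $c=1/v$ and with $\pi$ equal to its relative volatility, which is bounded. Moreover $\phi=F/X^\g=v^R=c^{-R}$, so the strategy is regular. Comparing the volatilities of $\phi X^{-R}=C^{-R}$ gives $\zeta-R\pi=-\vartheta$. Thus \eqref{foc} holds.
\end{proof}

\begin{proof}[\bf Proof (Lemma \ref{ratio})]
(a) The function $e^{k_+s}f(s)$ is nondecreasing and at least one, so $\hat h(k_+)<\infty$. Under the probability proportional to $h(s)e^{-k_+s}ds$, it has nonpositive covariance with the nonincreasing function $\rho$. This is the upper bound. The lower bound is trivial if $\hat h(k_-)=\infty$. Otherwise it follows in the same way, since $e^{k_-s}f(s)$ is nonincreasing.

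(b) Monotonicity follows from (a) with $f$ exponential. For $k>-\delta$, differentiation gives $\Q'(k)=-\mathrm{Cov}(\rho(s),s)$ under the probability proportional to $h(s)e^{-ks}ds$. This is positive unless $\rho$ is constant.

The function $\tilde h(s)=h(s)e^{\delta s}$ is nonincreasing. Hence $\beta(k)=\int_0^\infty\tilde h(u/(k+\delta))e^{-u}du$ is nondecreasing, and $\ell$ is nonincreasing. It follows that $\Q(k')-\delta\le\ell(k)(k'+\delta)$ for $k'\ge k$. The reverse inequality holds for $k'\le k$, trivially so when $k'\le-\delta$. Together with monotonicity this proves \eqref{lip}.
\end{proof}

\subsection{The Fixed Point Operator}
Both existence proofs use one construction. Fix $j$ with $\min K_i^j>-\delta_i$ for all $i$. For $y\in\R^N$ let $z_i(y)=\exp(p_i(y_i+\psi(y)))$, where the smooth function $\psi$ is determined by $\sum_iz_i=1$. Let $q:\R^N\to I^j$ be continuous and such that
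\begin{equation}\label{sde}
dy_i=-(q_i(y)+n_i)\,dt-\theta_i\,dW,\qquad i=1,\dots,N,
\end{equation}
has a unique strong solution from every point.

Put $C_i=z_i(y)\mathcal D$, and define $(r,\theta)$ by $d\psi(y)=(r+\frac12\theta^2)dt+\theta\,dW$. Then \eqref{shares} holds with $q(y)$ in place of $Q$. Hence so do \eqref{E}, \eqref{prices} and \eqref{tilt}, and $(r,\theta)$ is bounded. By the Markov property, $f_{i,t}(s)=f_i(s,y(t))$ for a function $f_i$. Define
\[
v_i(y)=\int_0^\infty h_i(s)f_i(s,y)\,ds,\qquad(\mathcal Tq)_i(y)=\Phi_i[f_i(\cdot,y)].
\]
Then $\hat h_i(\max K_i^j)\le v_i\le\hat h_i(\min K_i^j)$. By Lemma \ref{ratio}, $\mathcal Tq$ takes values in $I^{j+1}\subset I^j$.

\begin{lemma}\label{build}
If $\mathcal Tq=q$ and each $v_i$ is Lipschitz, then every starting point $y$ gives an equilibrium, with initial wealths $v_i(y)z_i(y)$.
\end{lemma}

\begin{proof}
By \eqref{mart}, $v_i(y(t))$ is an It\^o process. Its squared increments are bounded by a constant times those of $y$, so its volatility is bounded. Proposition \ref{euler}(b) applies to each investor, and $\sum_iC_i=\mathcal D$.
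\end{proof}

\subsection{Common Preferences}

\begin{lemma}\label{narrow}
Let preferences be common, and let $k$ be any number satisfying \eqref{B}. Suppose that $\sigma$ stays bounded, $|b_i|\le\eps$ and $|k+\g g+\frac12\g^2\sigma^2|\le\eps$, where $0<\eps\le1$. Then, for all large $j$,
\[
I_i^j\subset\Q(k)+[-A\eps,A\eps],\qquad K_i^j\subset k+[-A\eps,A\eps],
\]
with $A$ independent of $\eps$. For small $\eps$, the two inequalities of Assumption \ref{A} hold.
\end{lemma}

\begin{proof}
Let $d_j$ be the largest distance from $\Q(k)$ to a point of $\bigcup_iI_i^j$. We have $\theta=R\sigma+O(\eps)$ and $\kappa R=-\g$, so $\bar k_i(\theta)=k+O(\eps)$. By \eqref{ki}, $K_i^j$ lies within $2|\kappa|d_j+O(\eps)$ of $k$. By \eqref{lip},
\[
d_{j+1}\le2|\kappa|\ell(k)\,d_j+O(\eps).
\]
The inclusions follow because $2|\kappa|\ell(k)<1$. The last claim follows from $|\kappa|\Q'(k)\le|\kappa|\ell(k)<1/2$ and continuity.
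\end{proof}

\begin{proof}[\bf Proof (Theorem \ref{thmN})]
Fix $j$ as in Lemma \ref{narrow}, and define
\[
\Gamma(u)=\frac1{\hat h(k)}\int_u^\infty\big(\Q(k)-\rho(s)\big)h(s)e^{-ks}ds .
\]
Since $\Gamma(0)=0$ and $\rho$ is nonincreasing, $\Gamma\ge0$. Also $\Gamma(u)=O(e^{-(k+\delta)u})$ and $\int_0^\infty\Gamma=L$, and we know that $2|\kappa|L<1$. We use two identities:
\begin{gather}
\Phi[f]-\Q(k)=\frac{\int_0^\infty(\rho-\Q(k))\,h\,(f-e^{-ks})\,ds}{\int_0^\infty hf\,ds},\label{id1}\\
-\int_0^\infty(\rho(s)-\Q(k))h(s)e^{-ks}\int_0^sx(u)\,du\,ds=\hat h(k)\int_0^\infty\Gamma(u)x(u)\,du .\label{id2}
\end{gather}
For every $f$ below, the numerator in \eqref{id1} is $O(\eps)$ and the denominator is $\hat h(k)+O(\eps)$. For small $\eps$, all error terms are integrable against $h(s)e^{-ks}\le e^{-(k+\delta)s}$.

\emph{Step 1: existence.} Give $\R^N$ the maximum norm. Let $\mathcal C$ be the set of maps $q:\R^N\to I^j$ with Lipschitz constant at most $\sqrt\eps$. It is convex, and compact for locally uniform convergence. We show that $\mathcal T\mathcal C\subset\mathcal C$ for small $\eps$.

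Here $\omega_i=z_i=e^{py_i}/\sum_le^{py_l}$ is Lipschitz. The differences $\theta_l-\theta_i$ and $q_l+n_l-q_i-n_i$ are $O(\eps)$. Hence $\eta_i$ has Lipschitz constant $O(\eps)$ in $y$, and $k_i(y):=k_i(\omega(y),q(y))$ has Lipschitz constant at most
\[
\lambda=2|\kappa|\sqrt\eps+O(\eps).
\]
By \eqref{tilt}, $f_i(s,y)=\E\exp(-\int_0^sk_i(Y(u))\,du)$, where $Y$ starts at $y$ and solves \eqref{sde} with $dW$ replaced by $dW+\eta_i(Y)\,dt$. This equation has additive noise, and its drift has Lipschitz constant at most $2\sqrt\eps$.

Let $Y,Y'$ start at $y,y'$ and be driven by the same noise. Then $\Delta(u)=k_i(Y(u))-k_i(Y'(u))$ satisfies $|\Delta(u)|\le\lambda e^{2\sqrt\eps u}|y-y'|$. Since $|k_i-k|\le A\eps$, the mean value theorem gives
\[
f_i(s,y)-f_i(s,y')=-e^{-ks}\,\E\Big[\big(1+O(\eps se^{A\eps s})\big)\int_0^s\Delta(u)\,du\Big].
\]
So $v_i$ has Lipschitz constant $O(\lambda)$. By \eqref{id1} and \eqref{id2}, the Lipschitz constant of $(\mathcal Tq)_i$ is at most
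\[
\lambda\Big(\int_0^\infty\Gamma(u)e^{2\sqrt\eps u}du+O(\eps)\Big)=\big(2|\kappa|L+o(1)\big)\sqrt\eps\le\sqrt\eps .
\]

If $q^n\to q$ in $\mathcal C$, the paths $Y$ converge by Gronwall's inequality. Then $\mathcal Tq^n\to\mathcal Tq$ pointwise by dominated convergence, and hence in $\mathcal C$. The Schauder--Tychonoff theorem gives a fixed point, to which Lemma \ref{build} applies.

Finally, the map $y\mapsto(R\log(x_i/v_i(y)))_i$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point. At that point $(v_iz_i)$ is proportional to $(x_i)$.

\emph{Step 2: the rates.} Consider any equilibrium, and put $\Delta_i=k_i(\omega,Q)-k$. Proposition \ref{band} gives $|\Delta_i|\le A\eps$. Let $\E^*$ refer to the measure that gives $W$ the drift $\g\sigma$. Since $\eta_i=\g\sigma+O(\eps)$, Pinsker's inequality gives
\[
\widetilde\E^i_t\Delta_i(t+u)=\E_t^*\Delta_i(t+u)+O(\eps^2\sqrt u).
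\]
Expanding the exponential in \eqref{tilt}, we obtain
\[
f_{i,t}(s)=e^{-ks}\Big(1-\int_0^s\E^*_t\Delta_i(t+u)\,du+O\big(\eps^2(1+s^2)e^{A\eps s}\big)\Big).
\]
By \eqref{id1} and \eqref{id2},
\[
Q_i(t)=\Q(k)+\int_0^\infty\Gamma(u)\,\E^*_t\Delta_i(t+u)\,du+O(\eps^2).
\]
On the other hand, \eqref{ki} gives
\[
\Delta_i-\Delta_l=\kappa\sigma(b_i-b_l)-\kappa(Q_i-Q_l)+O(\eps^2).
\]
The errors are uniform in time, state and equilibrium. Since $\chi=L(\kappa\sigma-\kappa\chi)$, the bounded process $G=Q_i-Q_l-\chi(b_i-b_l)$ satisfies
\[
\|G\|_\infty\le|\kappa|L\,\|G\|_\infty+O(\eps^2).
\]
Therefore $\|G\|_\infty=O(\eps^2)$.

\emph{Step 3: selection.} By \eqref{shares},
\[
d\log(z_i/z_l)=-p\big(Q_i-Q_l+\tfrac12(b_i^2-b_l^2)\big)dt+p(b_i-b_l)\,dW .
\]
Now $W(t)/t\to0$, and $\log(X_i/X_l)-\log(z_i/z_l)$ is bounded. This proves assertion 2, after enlarging $A$. If $h$ is not exponential, $\chi$ is nonzero and has the sign of $\kappa$. For $b_i=\eps a_i$ the terms of order $\eps$ then prevail, and the investor with the smallest $\kappa a_i$ dominates.
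\end{proof}

\subsection{Two Investors}

\begin{proof}[\bf Proof (Theorem \ref{thm2})]
Fix $j$ as in Assumption \ref{A} and omit it from the notation. Put
\[
\underline k_i=\min K_i,\qquad \nu=\theta_2-\theta_1\ne0,\qquad \varrho=\max_i\max_{K_i}|\kappa_i|\Q_i'<1.
\]
The variable $w=R_1\log z_1-R_2\log z_2$ increases from $-\infty$ to $\infty$ as $z_1$ goes from $0$ to $1$. By \eqref{shares},
\begin{equation}\label{w}
dw=\mu\,dt+\nu\,dW,\qquad\mu=Q_2+n_2-Q_1-n_1 .
\end{equation}

\emph{Step 1: a fixed point.} In the construction of $\mathcal T$ we have $w=y_1-y_2$. Let $q$ range over the continuous maps of $w$ into $I_1\times I_2$, and let $\mu(w)$ be the corresponding drift in \eqref{w}. A scalar SDE with bounded measurable drift and constant nonzero volatility has a unique strong solution \cite{Zv}. So $\mathcal Tq$ is defined, and it depends on $w$ only.

Put $B=w+\nu W$. By Girsanov's theorem $f_i(s,w)=\E\,\Xi(s)$, where
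\[
\Xi(s)=\exp\Big(-\int_0^sk_i(B)\,du\Big)\ \mathcal E\Big(\int_0^\cdot\big(\eta_i+\mu/\nu\big)(B)\,dW\Big)_s
\]
and $\mathcal E$ is the stochastic exponential. For $\tau\le1$ we have $\E|\Xi(\tau)-1|=O(\sqrt\tau)$, uniformly in $q$ and $w$. For $s\ge\tau$ the Markov property therefore gives
\[
f_i(s,w)=\E f_i\big(s-\tau,w+\nu W(\tau)\big)+O\big(\sqrt\tau\,e^{-\underline k_is}\big).
\]
The first term is a Gaussian convolution, with Lipschitz constant $O(\tau^{-1/2}e^{-\underline k_is})$ in $w$. For $s<\tau$ we have $f_i=1+O(\tau)$. Taking $\tau=|w-w'|$ shows that $v_i$ and $\mathcal Tq$ are H\"older continuous of order $1/2$, uniformly in $q$. The range of $\mathcal T$ is thus relatively compact for locally uniform convergence.

If $q^n\to q$ locally uniformly, the variables $\Xi(s)$ converge in probability and are bounded in $L^2$. So $\mathcal Tq^n\to\mathcal Tq$ pointwise, and hence locally uniformly. The Schauder--Tychonoff theorem gives a fixed point $q$.

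\emph{Step 2: an equilibrium.} By \eqref{mart}, under the measure of $\widetilde\E^i$ the process
\[
e^{-\int_0^t(k_i+q_i)}\,v_i(w(t))+\int_0^te^{-\int_0^u(k_i+q_i)}du
\]
is a martingale. Here $k_i+q_i\ge\underline k_i+\delta_i>0$. By optional stopping, $v_i$ agrees on each bounded interval with the $C^2$ solution of
\[
\tfrac12\nu^2v''+(\mu+\nu\eta_i)v'-(k_i+q_i)v+1=0
\]
that has the same boundary values. Every unit interval contains a point where $|v_i'|\le\sup v_i$. The coefficients are bounded, so Gronwall's inequality bounds $v_i'$ on $\R$. Lemma \ref{build} now applies.

The initial wealth share $v_1z_1/(v_1z_1+v_2z_2)$ is continuous in $w(0)$, with limits $0$ and $1$ at the two ends. Every initial distribution is therefore attained.

\emph{Step 3: the rates near the boundary.} From now on consider an arbitrary equilibrium. For a process $V$ and a set $P$, write $V\leadsto P$ if the essential supremum of $\mathrm{dist}(V,P)$ over $\{w>m\}$ tends to zero as $m\to\infty$. We claim that, for every closed interval $P\subset K_i$,
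\begin{equation}\label{loc}
k_i(\omega,Q)\leadsto P\quad\Longrightarrow\quad Q_i\leadsto\Q_i(P).
\end{equation}
Let $\tilde k$ be the projection of $k_i(\omega,Q)$ onto $P$. Define $\tilde f_t$ by \eqref{tilt} with $\tilde k$ in place of $k_i$, under the same measure. Lemma \ref{ratio} gives $\Phi_i[\tilde f_t]\in\Q_i(P)$, and Proposition \ref{band} gives
\[
|f_{i,t}(s)-\tilde f_t(s)|\le e^{-\underline k_is}\int_0^s\widetilde\E^i_t\big|k_i-\tilde k\big|(t+u)\,du .
\]
Under this measure $w$ has bounded drift and constant volatility. So, for fixed $s$, the right side tends to zero uniformly on $\{w(t)>m\}$ as $m\to\infty$. It is also $O(se^{-\underline k_is})$, which is integrable against $h_i$. The denominators in $\Phi_i$ are at least $\hat h_i(\max K_i)$. Dominated convergence proves \eqref{loc}.

As $w\to\infty$ we have $\omega\to(1,0)$. By \eqref{ki}, $k_1\leadsto\bar k_1(\theta_1)$. Hence $Q_1\leadsto q_1^+:=\Q_1(\bar k_1(\theta_1))\in I_1$. For $q\in I_2$ put
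\[
\Psi(q)=\bar k_2(\theta_1)+\kappa_2(q_1^++n_1-q-n_2)\in K_2 .
\]
Then $k_2-\Psi(Q_2)\leadsto0$. The map $\Q_2\circ\Psi$ is a $\varrho$-contraction of $I_2$ into itself. Let $q_2^+$ be its fixed point.

Let $d$ be the limit, as $m\to\infty$, of the essential supremum of $|Q_2-q_2^+|$ over $\{w>m\}$. Apply \eqref{loc} with $P=\Psi(I_2\cap[q_2^+-d,q_2^++d])$. It gives $d\le\varrho d$, so $d=0$. Consequently
\[
\mu\leadsto\mu_+:=q_2^++n_2-q_1^+-n_1 .
\]
By the definition of $\Lambda_2$,
\[
|\mu_++\Lambda_2|=\big|\Q_2(\bar k_2(\theta_1)-\kappa_2\mu_+)-\Q_2(\bar k_2(\theta_1))\big|\le\varrho|\mu_+| .
\]
So $\mu_+$ has the sign of $-\Lambda_2$. By symmetry, as $w\to-\infty$ the drift converges in the same uniform sense to a number $\mu_-$ with the sign of $\Lambda_1$.

\emph{Step 4: the long run.} The drift in \eqref{w} is bounded and $\nu\ne0$. So, on $\{|w(t)|<m\}$, the conditional probability of reaching any given level within one unit of time has a positive lower bound that does not depend on $t$. By L\'evy's zero--one law, almost surely one of three events occurs:
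\[
\Omega_+=\{w\to\infty\},\qquad\Omega_-=\{w\to-\infty\},\qquad\Omega_0=\{\limsup w=\infty,\ \liminf w=-\infty\}.
\]

On $\Omega_\pm$, Step 3 gives $w(t)/t\to\mu_\pm$. Hence $\Omega_+$ is null if $\Lambda_2>0$, and $\Omega_-$ is null if $\Lambda_1>0$. The same limits give the exponential decay of a vanishing share.

Suppose $\Lambda_2<0$, so that $\mu_+>0$. Choose $m$ with $\mu\ge\mu_+/2$ on $\{w>m\}$. Comparison with a Brownian motion with drift $\mu_+/2$ shows that $\Pp(\Omega_+\mid\mathcal F_t)$ has a positive lower bound on $\{w(t)>m+1\}$. Thus $\Pp(\Omega_+)>0$, and $\Omega_0$ is null by L\'evy's law. In the same way, $\Lambda_1<0$ implies $\Pp(\Omega_-)>0$ and $\Pp(\Omega_0)=0$. These facts give the almost sure statements in all four cases.

In case 3 we have $\mu_+<0<\mu_-$. For small $a>0$ the drift of $\cosh(aw)$ is then at most $A'-a'\cosh(aw)$, with constants $a',A'>0$. Therefore $\sup_t\E\cosh(aw(t))<\infty$, which gives tightness.
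\end{proof}

\begin{proof}[\bf Proof (Corollary \ref{cor1})]
If $h$ is exponential, then $\Lambda_1=b_2^2/2=-\Lambda_2$, and case 1 of Theorem \ref{thm2} applies. Otherwise fix $\sigma>0$, and choose $g$ so that $k$ is large enough for \eqref{B}. Take $b_2$ small with $\kappa b_2<0$. Assumption \ref{A} holds by Lemma \ref{narrow}. By Theorem \ref{thmN}, equilibria exist and investor 1 almost surely vanishes in each of them.
\end{proof}

\begin{proof}[\bf Proof (Corollary \ref{cor2})]
Assumption \ref{A} follows from Lemma \ref{narrow}. The survival index of the belief $b$ is
\[
\mathcal S(b,\theta)=\Q\big(k+\tfrac12b^2-\tfrac12(pb-\kappa\theta)^2\big)+Rg+\tfrac12b^2 .
\]
It is smooth near the origin and even in $(b,\theta)$, and
\[
\mathcal S(b,\theta)=\mathcal S(0,0)+\tfrac12\alpha_2b^2+p\kappa L\,b\theta-\tfrac12\kappa^2L\,\theta^2+O(b^4+\theta^4).
\]
Note that $\alpha_2-2p\kappa L=\alpha_1$ and $\alpha_2-p\kappa L=1+\kappa L$.

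1. Here $\theta_1=R\sigma$ and $\theta_2=R\sigma-b_2$. Up to $O(\sigma^4)$,
\[
\Lambda_1=\tfrac12\alpha_1b_2^2+\kappa L\sigma b_2,\qquad\Lambda_2=-\tfrac12\alpha_2b_2^2-\kappa L\sigma b_2,
\]
which are the stated formulas. A small $x<0$ gives case 1, and a small $x>0$ gives case 2. If $R<1$, then $\alpha_2<\alpha_1$, and $x$ slightly above $1/\alpha_1$ gives case 3. If $R>1$, then $\alpha_2>\alpha_1$, and $1/\alpha_2<x<1/\alpha_1$ gives case 4.

2. Since $1+\kappa L\ne0$, the implicit function theorem solves $\partial_b\mathcal S(b^*,R\sigma-b^*)=0$ for small $\sigma$, with the stated expansion. Let $b_1=b^*$ and $b_2=b$, so that $\theta_2=\theta_1-(b-b^*)$. For $b'$ between $b^*$ and $b$, and $\theta\in\{\theta_1,\theta_2\}$,
\[
\partial_b\mathcal S(b',\theta)=(\alpha_2+o(1))(b'-b^*)+(p\kappa L+o(1))(\theta-\theta_1),
\]
where the $o(1)$ terms tend to zero uniformly as $\sigma,b\to0$. Integration in $b'$ gives
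\[
\Lambda_1=\big(\tfrac12\alpha_1+o(1)\big)(b-b^*)^2,\qquad\Lambda_2=-\big(\tfrac12\alpha_2+o(1)\big)(b-b^*)^2 .
\]
For $R>1$ both $\alpha_1$ and $\alpha_2$ are positive, so case 1 of Theorem \ref{thm2} applies.
\end{proof}

\end{document}
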